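\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}

\title{An elementary proof of the chi-square limit for Wasserstein projection
fairness tests of regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression model can be tested for fairness through the squared Wasserstein
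distance $\T$ from a sample of size $N$ to the distributions under which the
model is fair. Li, Park and Dao Duc calibrate this test by showing that $N\T$
converges to a scaled chi-square law under exact fairness, and is asymptotically
dominated by that law under fairness within a tolerance. Their proof invokes a
general limit theorem that rests on semi-infinite duality. This paper gives a
self-contained proof of about one page. A single gradient step bounds $\T$ from
above, the Cauchy--Schwarz inequality bounds it from below, and the ordinary
central limit theorem does the rest. The argument uses weaker hypotheses than
the original one, and in particular needs no continuity of the gradient. We also
show by counterexample that three conditions left implicit in the original
statements cannot be dropped.
\end{abstract}

\section{Introduction}
A regression model that treats two populations equally on average will still
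show some disparity on a finite sample, and a fairness test has to decide whether
chance explains it. Wasserstein projection tests measure the disparity by the
least transport cost $\T$ of removing it. They were introduced for classifiers
in~\cite{TBKN} and carried over to regression by Li, Park and Dao
Duc~\cite{LPD}. The main theorem of~\cite{LPD}, which supplies the p-values of the
test, has two parts: the bound $N\T\lesssim_D\theta\chi_1^2$ under fairness within
a tolerance (Theorem~4.3 there), and the limit $N\T\overset{d}{\to}\theta\chi_1^2$
under exact fairness (Theorem~4.4 there). Its analytic content is imported from
Blanchet, Kang and Murthy~\cite{BKM}, who study a random max--min problem obtained
by duality.

In this work, we prove both parts directly from the definition of $\T$. We show
that changing the difference between the two group means by a small amount $h$
costs $h^2/D$ to first order, where $D$ is a weighted mean squared gradient. This
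takes two steps: (1) we move the observations along the gradient slightly too
far, and correct the overshoot by making the move with probability less than one;
(2) we use the Cauchy--Schwarz inequality to show that nothing is appreciably
cheaper. We then take $h$ to be the sampling error of a difference of two means.

The printed statements in~\cite{LPD} omit three conditions on which their proofs
rely. For the limit, the variation of the discrepancy needs a square-integrable
envelope, and the constant $\theta$ presumes that nothing is gained by moving
labels. For the bound, the tolerance must apply to the difference between the
groups. We make these conditions explicit, the first in a weaker form than the
original proof requires. Section~\ref{sec:scope} shows that the theorem is false
without each of them, and obtains the correct limits in the last two cases.

\section{Background and related works}
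\subsection{Expectation-based fairness criteria}
Let $\PP$ be the law of $(X,A,Y)$, with features $X\in\RR^m$, label $Y\in\RR$ and
sensitive attribute $A\in\{0,1\}$, where $p_a=\PP(A=a)>0$. A regressor $\R$ and a
discrepancy function $d$ enter only through
\[
g(z)=d(y,\R(x)),\qquad z=(x,y).
\]
Thus $g=\R(x)$ for the equal mean criterion, and $g$ is a prediction error for
accuracy parity. If a law $\QQ$ charges both groups and integrates $g$, its
\emph{gap} is
\[
\Delta(\QQ)=\E_\QQ[g\mid A=1]-\E_\QQ[g\mid A=0].
\]

\begin{definition}[Expectation equivalence]\label{def:fair}
Given $I\subseteq\RR$, the regressor is \emph{fair under} $\QQ$ if
$\Delta(\QQ)\in I$. The choice $I=\{0\}$ is exact equivalence. The choices
$I=[-\varepsilon,\varepsilon]$ and $I=(-\infty,\varepsilon]$ are equivalence within
a tolerance. The null hypothesis is $\mathcal H_0:\Delta(\PP)\in I$.
\end{definition}

\subsection{Limit theorems for Wasserstein projections}
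The proof in~\cite{LPD} applies Lemma~4 of~\cite{BKM}. The method of~\cite{BKM} is
to dualize the projection problem, confine the rescaled multiplier to a compact
set, approximate the inner optimization at every observation, and pass to the
limit uniformly in the multiplier. The tutorial~\cite{BMN} also takes the dual
route. So do Lin et al.~\cite{LBGN}, who record the quadratic approximation of the
statistic for smooth constraints and refine it to higher order. For a constraint
arising in principal component analysis, Xu et al.~\cite{XWY} expand the problem
restricted to point-mass displacements through a sequence of lemmas, and then
prove that the restriction is asymptotically tight.

These works allow vector constraints. The statistic of~\cite{LPD} has one scalar
constraint, and our proof takes advantage of this. It involves no multiplier,
inner optimization, Taylor remainder estimate or uniform law of large numbers.

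\subsection{First-order expansions over Wasserstein balls}
The ideas closest to ours come from distributionally robust optimization. Gao et
al.~\cite{GCK} and Bartl et al.~\cite{BDOW} show that the largest change of an
expectation over a small Wasserstein ball is, to first order, the radius times a
norm of the gradient. We take from that literature the pairing of a gradient
displacement with H\"older's inequality. Those expansions require more smoothness
than we assume, and we do not invoke them. Randomizing between two transport maps
to meet a constraint exactly is also a known device; see~\cite{GK}. Finally, we
discard a quadratic term by noting that the maximum of $N$ i.i.d.\
square-integrable variables is $o_P(\sqrt N)$, as Owen~\cite{Owen} does for
empirical likelihood.

\section{Wasserstein projection-based fairness testing without duality}
\label{sec:main}
This section expresses the statistic through the cost of shifting the gap
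(Section~\ref{sec:construction}), evaluates that cost to first order
(Section~\ref{sec:computation}), and deduces the main theorem
(Section~\ref{sec:limit}). Appendix~\ref{app:proofs} contains the complete proofs.

We assume throughout that $g$ is continuous, that it is differentiable in $x$ at
$\PP$-almost every point, that $\E g^2<\infty$, and that $\nabla_xg$ is not almost
surely zero. Apart from continuity, which serves only for measurability, these
assumptions just give meaning to the constant $\theta$ of~\cite{LPD}.

\subsection{Construction of the test statistic}\label{sec:construction}
Let $(x_i,a_i,y_i)_{i\le N}$ be an i.i.d.\ sample from $\PP$, with empirical law
$\hat\PP^N$ and group frequencies $\hat p_a$, and put $z_i=(x_i,y_i)$. We work on the
event $\hat p_0\hat p_1>0$, whose probability tends to one. The statistic is
\[
\T=\inf_{\Delta(\QQ)\in I}\ \inf_{\pi\in\Pi(\hat\PP^N,\QQ)}\E_\pi[c^2],
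\qquad c=\|x-x'\|+\infty\cdot|a-a'|+\beta|y-y'|,
\]
where $\Pi$ denotes the set of couplings, $\beta\in[0,\infty]$ and $\infty\cdot0=0$.
The feature weight is $\alpha=1$, as in the theorems of~\cite{LPD}, and the square is
inside the expectation, as in their proofs. Define the weights
\[
\lambda=\frac{\one\{A=1\}}{p_1}-\frac{\one\{A=0\}}{p_0},\qquad
\lambda_i=\frac{\one\{a_i=1\}}{\hat p_1}-\frac{\one\{a_i=0\}}{\hat p_0}.
\]
For $u\in\RR^m$ we abbreviate $(x+u,y)$ to $z+u$.

\begin{definition}[Cost of a shift]
With the sample held fixed, a \emph{perturbation} moves each $z_i$ to $z_i+U_i$, where
$U_i$ is a random vector. Let $\langle\cdot\rangle$ denote the average over $i\le N$
and over the randomness of $U_i$. The perturbation has \emph{cost}
$\av{\|U_i\|^2}$ and \emph{shift} $\av{\lambda_i(g(z_i+U_i)-g(z_i))}$, which is the
change it makes to the gap. We write $C(h)$ for the infimum of the cost over
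perturbations with shift $h$.
\end{definition}

A coupling of finite cost leaves the attribute unchanged. Conditioning on the
starting point therefore identifies it with a random displacement of the features
and label of each observation. Call the labels \emph{inert} if $\beta=\infty$ or if $g$
does not depend on $y$. In that case, deleting the label displacements preserves
the gap and does not raise the cost. Under $\mathcal H_0$, any law with gap
$\Delta(\PP)$ is feasible. Hence, with $H=\Delta(\PP)-\Delta(\hat\PP^N)$,
\begin{equation}\label{eq:reduction}
\T\le C(H),\qquad\text{with equality if $I=\{0\}$ and the labels are inert.}
\end{equation}

\subsection{First-order computation of the test statistic}\label{sec:computation}
Set $\ell=\|\nabla_xg\|$ and $D=\E[\lambda^2\ell^2]\in(0,\infty]$, with the convention
$1/\infty=0$. The lower bound uses the following growth condition: there is a
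function $L$ with $\E[L(X,Y)^2]<\infty$ such that, for $\PP$-almost every $z$,
\begin{equation}\label{eq:G}
|g(z+u)-g(z)|\le L(z)\big(\|u\|+\|u\|^2\big)\quad\text{for all }u. \tag{G}
\end{equation}

\begin{theorem}[Cost of a small shift]\label{thm:cost}
Let $h=h_N$ be any random variables with $h=O_P(N^{-1/2})$.
\begin{itemize}
\item[(a)] We have $NC(h)\le Nh^2/D+o_P(1)$.
\item[(b)] If \eqref{eq:G} holds or $D=\infty$, then $NC(h)=Nh^2/D+o_P(1)$.
\end{itemize}
\end{theorem}

\subsection{Derivation of the asymptotic upper bound and the limiting distribution}
\label{sec:limit}
The constant of~\cite{LPD} is $\theta=\Var(Z')/D$, where, with $\one_a=\one\{A=a\}$,
\[
Z'=\frac1{p_0p_1}\Big\{g\cdot(p_0\one_1-p_1\one_0)
+\one_0\,\E[g\one_1]-\one_1\,\E[g\one_0]\Big\}.
\]
The relation $V_N\lesssim_DV$ means that $\limsup_N\E f(V_N)\le\E f(V)$ for all bounded,
continuous, nondecreasing $f$.

\begin{theorem}[Asymptotic upper bound; Theorem 4.3 of~\cite{LPD}]\label{thm:upper}
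For every $I$ and every $\beta$, under $\mathcal H_0$,
\[
N\T\lesssim_D\theta\chi_1^2.
\]
\end{theorem}

The locally Lipschitz gradient assumed in~\cite{LPD} is not needed here, nor is any
growth condition. For exact equivalence the bound is attained.

\begin{theorem}[Limiting distribution; Theorem 4.4 of~\cite{LPD}]\label{thm:limit}
Let $I=\{0\}$, let the labels be inert, and suppose that \eqref{eq:G} holds or
$D=\infty$. Under $\mathcal H_0$,
\[
N\T\overset{d}{\to}\theta\chi_1^2.
\]
\end{theorem}

The original proof uses Assumption A6$'$, stated in Appendix~F of~\cite{LPD}. For the
present constraint it reads
\[
\|\nabla_xg(z+u)-\nabla_xg(z)\|\le\kappa(z)\|u\|\ \text{ for all }u,
\qquad \E\kappa^2<\infty.
\]
This implies our regularity hypothesis: either $D=\infty$, or $\E\ell^2<\infty$ and the
mean value theorem gives \eqref{eq:G} with $L=\ell+\kappa$. Condition \eqref{eq:G} is
also satisfied by every Lipschitz $g$. Theorem~\ref{thm:limit} thus applies to the
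predictions or absolute errors of a ReLU network whenever the kinks have
probability zero, a case excluded by A6$'$.

\section{Scope of the hypotheses}\label{sec:scope}
The results of this section, proved in Appendix~\ref{app:scope}, play no part in the
proof of the main theorem. They account for the differences between our
statements and the printed ones.

\subsection{The growth condition}
The only regularity mentioned in the statement of Theorem~4.4 of~\cite{LPD} is a
locally Lipschitz gradient. This is insufficient even when $g$ is bounded, and the
exponent $2$ in $\E L^2<\infty$ cannot be lowered.

\begin{proposition}[Local smoothness is not enough]\label{prop:counter}
For each $q\in(0,2)$ there are a bounded real-analytic regressor on $\RR$ and a law
$\PP$ satisfying the exact equal mean criterion with the following properties:
$0<\theta<\infty$, the inequality in \eqref{eq:G} holds with $\E L^q<\infty$, and
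$N\T\to0$ in probability.
\end{proposition}

\subsection{Movable labels}
The constant $\theta$ contains no derivative in $y$. When labels can be moved, our
proof gives the constant that replaces it.

\begin{corollary}[Movable labels]\label{cor:labels}
Let $I=\{0\}$ and $0<\beta<\infty$. Suppose that $g$ is differentiable in $(x,y)$ at
$\PP$-almost every point, and that \eqref{eq:G} holds for displacements of $(x,y)$.
Under $\mathcal H_0$,
\[
N\T\overset{d}{\to}\frac{\Var(Z')}
{\E\big[\lambda^2\max\{\|\nabla_xg\|,|\partial_yg|/\beta\}^2\big]}\,\chi_1^2.
\]
\end{corollary}

The limit is still $\theta\chi_1^2$ when $|\partial_yg|\le\beta\|\nabla_xg\|$ almost
surely. Otherwise, if $\theta>0$, the constant is strictly smaller. For the squared
error of a linear regressor with slope vector $w\ne0$, it is
$\min\{1,\beta^2\|w\|^2\}\,\theta$.

\subsection{Bounded group loss}
Definition~3.2 of~\cite{LPD} also admits a separate bound for each group. The proof
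of their Theorem~4.3 compares the tolerance statistic with the exact one, which
requires every exactly fair law to be fair within the tolerance. Separate bounds
do not have this property, and they lead to a different limit.

\begin{corollary}[Bounded group loss]\label{cor:bgl}
Define $\T$ with the constraints $\E_\QQ[g\mid A=a]\le\varepsilon_a$ for $a=0,1$. Suppose
that $\PP$ satisfies them, with equality exactly for $a\in J$, and that
$\E[\ell^2\mid A=a]>0$ for $a\in J$. Then
\[
N\T\lesssim_D\sum_{a\in J}\theta_a\max\{G_a,0\}^2,\qquad
\theta_a=\frac{\Var(g\mid A=a)}{\E[\ell^2\mid A=a]},
\]
where $G_0,G_1$ are independent standard normal variables. If the labels are inert
and \eqref{eq:G} holds, then $N\T$ converges in distribution to this sum.
\end{corollary}

In the convergent case, suppose that $A$ is independent of $(X,Y)$, that $\Var g>0$
and that $J=\{0,1\}$. Then $\theta_0=\theta_1=\theta$, and the limit exceeds the $95\%$
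quantile of $\theta\chi_1^2$ with probability about
$\frac12(0.05)+\frac14e^{-3.841/2}\approx0.062$. So the bound $\theta\chi_1^2$ fails for
this criterion.

\section{Conclusion}
In this paper, we derived the asymptotics of the projection statistic
of~\cite{LPD} from one explicit perturbation and one application of the
Cauchy--Schwarz inequality. The proof also explains the chi-square law: in the
setting of Theorem~\ref{thm:limit} with $\theta>0$, the ratio $N\T/\theta$ is, up to
$o_P(1)$, the square of the two-sample $z$-statistic for the values $g(z_i)$. The
overshoot correction is the step that relies most on having a scalar constraint.
Adapting it to several coupled constraints would extend the argument to
attributes with more than two values.

\appendix
\section{Proofs}\label{app:proofs}
Put $v=\nabla_xg$. Differentiability is used only through the following facts, valid
at $\PP$-almost every $z$ with $v=v(z)$ and $\ell=\ell(z)$:
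\begin{equation}\label{eq:diff}
\|v\|=\ell,\qquad g(z+sv)-g(z)=s\ell^2+o(s),\qquad
|g(z+u)-g(z)|\le\ell\|u\|+o(\|u\|).
\end{equation}
The weights $\lambda_i$ are constant on each group and converge to the corresponding
values of $\lambda$. Hence $\max_i|\lambda_i|=O_P(1)$. The law of large numbers, applied
to each group, also gives for every fixed measurable $f\ge0$
\begin{equation}\label{eq:lln}
\av{\lambda_i^2f(z_i)}\to\E[\lambda^2f]\in[0,\infty]\quad\text{almost surely.}
\end{equation}
Theorem~\ref{thm:cost} needs no other property of the weights.\footnote{Since $g$ is
continuous, the set $B$ and the functions $\ell_k$ below can be defined using
rational $s$ and $u$, so they are measurable. All our bounds on $C(h)$ are then
measurable, and statements about $C(h)$ or $\T$ may be read in outer probability.}

\begin{proof}[Proof for Theorem~\ref{thm:cost}(a)]
Fix $\rho\in(0,1)$ and $\delta>0$, and let $B$ be the set of $z$ at which
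\begin{equation}\label{eq:good}
s\,\big(g(z+sv)-g(z)\big)\ge\rho s^2\ell^2\quad\text{for all }|s|\le\delta.
\end{equation}
By \eqref{eq:diff}, $B$ increases to a set of full probability as $\delta\downarrow0$.
Thus $D_B=\E[\lambda^2\ell^2\one_B]$ increases to $D$. Take $\delta$ small enough that
$D_B>0$. By \eqref{eq:lln}, $\hat D_B=\av{\lambda_i^2\ell(z_i)^2\one_B(z_i)}\to D_B$.

Since $C(0)=0$, we may suppose $h\neq0$. Consider the gradient step
\[
U_i=t\lambda_i\,v(z_i)\one_B(z_i),\qquad t=\frac{h}{\rho\hat D_B},
\]
whose cost is $t^2\hat D_B$. With probability tending to one, $\hat D_B>0$ and
$|t\lambda_i|\le\delta$ for all $i$. Applying \eqref{eq:good} with $s=t\lambda_i$ to each
$z_i\in B$ and averaging, we find that the shift $h'$ of this step satisfies
\[
th'\ge\rho t^2\hat D_B=th>0.
\]
So $h/h'\in(0,1]$. Make the step with probability $h/h'$, and otherwise move nothing.
The shift is now exactly $h$ and the cost has not increased, whence
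\[
C(h)\le t^2\hat D_B=\frac{h^2}{\rho^2\hat D_B}.
\]
This proves (a), because $Nh^2=O_P(1)$ and $1/(\rho^2D_B)$ can be made arbitrarily
close to $1/D$.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:cost}(b)]
If $D=\infty$, the claim follows from (a) and $C\ge0$. Assume \eqref{eq:G}, and for
$k\ge1$ put
\[
\ell_k(z)=\sup_{u\ne0}\frac{|g(z+u)-g(z)|}{\|u\|+k\|u\|^2}.
\]
Almost surely $\ell\le\ell_k\le L$, and $\ell_k\to\ell$ as $k\to\infty$. Indeed, given
$\eta>0$, by \eqref{eq:diff} the ratio is at most $\ell+\eta$ on some ball $\|u\|\le r$
that does not depend on $k$, and by \eqref{eq:G} it is at most $L(1+1/r)/k$ outside
that ball. Dominated convergence gives $D_k=\E[\lambda^2\ell_k^2]\to D$.

Fix $k$, and let $\hat D_k=\av{\lambda_i^2\ell_k(z_i)^2}$ and $M=\max_i|\lambda_i|L(z_i)$.
For any perturbation with shift $h$ and cost $K$, the Cauchy--Schwarz inequality gives
\[
|h|\le\av{|\lambda_i|\,\ell_k(z_i)\,(\|U_i\|+k\|U_i\|^2)}\le\sqrt{\hat D_kK}+kMK.
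\]
Taking the infimum over such perturbations,
\begin{equation}\label{eq:cs}
|h|\le\sqrt{\hat D_k\,C(h)}+kM\,C(h).
\end{equation}
Here $\hat D_k\to D_k$ by \eqref{eq:lln}, and $C(h)=O_P(1/N)$ by (a). Moreover
$M=o_P(\sqrt N)$, since for every $\eta>0$
\[
\Pr\Big(\max_iL(z_i)>\eta\sqrt N\Big)\le N\,\PP(L>\eta\sqrt N)
\le\eta^{-2}\,\E\big[L^2\one\{L>\eta\sqrt N\}\big]\to0.
\]
The last term of \eqref{eq:cs} is therefore $o_P(N^{-1/2})$, and so
$NC(h)\ge Nh^2/D_k-o_P(1)$. As $Nh^2=O_P(1)$ and $D_k\to D$, this and (a) prove (b).
\end{proof}

\begin{proof}[Proof for Theorems~\ref{thm:upper} and~\ref{thm:limit}]
Let $\mu_a=\E[g\mid A=a]$, $\psi=\lambda\,(g-\mu_A)$ and $\sigma^2=\E\psi^2$. We have the
identity $-H=\av{\lambda_i(g(z_i)-\mu_{a_i})}$. Since $\E[\psi\mid A]=0$ and
$\hat p_a\to p_a$, the central limit theorem and Slutsky's lemma give
$\sqrt NH\overset d\to\mathcal N(0,\sigma^2)$. By \eqref{eq:reduction} and
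Theorem~\ref{thm:cost},
\[
N\T\le NH^2/D+o_P(1)\overset d\to(\sigma^2/D)\,\chi_1^2,
\]
with equality in place of the inequality under the hypotheses of
Theorem~\ref{thm:limit}. Substituting $\E[g\one_a]=p_a\mu_a$ into the definition of $Z'$
yields $Z'=\psi+\Delta(\PP)|\lambda|$. The two terms are uncorrelated because
$\E[\psi\mid A]=0$. Thus $\sigma^2/D\le\theta$, with equality when $\Delta(\PP)=0$, and both
theorems follow.
\end{proof}

\section{Proofs concerning the scope of the hypotheses}\label{app:scope}
\begin{proof}[Proof for Proposition~\ref{prop:counter}]
Choose $\gamma\in(q,2)$. Let $X$ take values in $\{\frac12,1,2,3,\dots\}$, with
$\PP(X\ge n)=\frac12n^{-\gamma}$ for integers $n\ge1$. Let $A$ be an independent fair coin,
let $Y=0$, and take
\[
g=\R(x)=\sin^3(\pi x^2).
\]
Both $\R$ and $\R'$ vanish at the integers, and neither vanishes at $\frac12$, so
$0<\theta<\infty$. Since $|\R'(x)|\le6\pi|x|$, the inequality in \eqref{eq:G} holds with
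$L=6\pi(1+|x|)$, and $\E L^q<\infty$.

Choose $b$ with $\frac14<b<\frac1{2\gamma}$. Let $F$ be the fraction of observations with
$a_i=1$ and $x_i\ge N^b$. Then $NF$ is binomial with mean of order $N^{1-b\gamma}$, so
$\sqrt NF\to\infty$ in probability. Each such $x_i$ is an integer $n$. The two points
$\sqrt{n^2\pm1/2}$ lie within $N^{-b}$ of $n$, and $\R$ equals $1$ at one of them and $-1$
at the other. Move $x_i$ to the point where $\R$ has the sign of $H$, with probability
$\hat p_1|H|/F$. As $H=O_P(N^{-1/2})$, this number is at most one with probability
tending to one. The shift is exactly $H$ and the cost is at most $|H|N^{-2b}$. Hence
$N\T=O_P(N^{1/2-2b})=o_P(1)$.
\end{proof}

\begin{proof}[Proof for Corollary~\ref{cor:labels}]
Allow displacements $(u,u')\in\RR^m\times\RR$, measured in the norm $\|u\|+\beta|u'|$. Then
$\T=C(H)$. Put $\ell=\max\{\|\nabla_xg\|,|\partial_yg|/\beta\}$. Take $v=(\nabla_xg,0)$ where
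the first entry attains the maximum, and $v=(0,\partial_yg/\beta^2)$ elsewhere. The three
facts in \eqref{eq:diff} hold for this norm, so Appendix~\ref{app:proofs} applies
without change.
\end{proof}

\begin{proof}[Proof for Corollary~\ref{cor:bgl}]
Let $\hat\mu_a$ be the sample mean of $g$ in group $a$. Define $C_a$ like $C$, with the
weights $\one\{a_i=a\}/\hat p_a$. For $a\in J$, the proof of Theorem~\ref{thm:cost} applies
to $C_a$, with $D$ replaced by $\E[\ell^2\mid A=a]/p_a$. Applying a perturbation with
probability $r\in(0,1]$ shows that $C_a(rh)\le C_a(h)$. The cheapest admissible shift for
group $a$ is therefore $h_a=-\max\{\hat\mu_a-\varepsilon_a,0\}$. The two constraints involve
disjoint sets of observations, so $\T\le C_0(h_0)+C_1(h_1)$, with equality for inert labels.

For $a\notin J$, we have $h_a=0$ with probability tending to one. For $a\in J$, the
variables $\sqrt N(\hat\mu_a-\varepsilon_a)$ converge jointly to independent centered normal
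variables with variances $\Var(g\mid A=a)/p_a$. Parts (a) and (b) of
Theorem~\ref{thm:cost} now give the two claims.
\end{proof}

\section{The dual reformulation}
Theorem~4.2 of~\cite{LPD} is a dual formula used there to compute $\T$. We have not
needed it, but it too has a short proof in terms of perturbations, by the
one-dimensional convexity argument that~\cite{ZYG} uses for Wasserstein balls.

\begin{proposition}[Dual reformulation]
For $I=\{0\}$ and $\beta<\infty$,
\[
\T=\max_{\gamma\in\RR}\frac1N\sum_{i=1}^N\inf_{x,y}
\Big\{\gamma\lambda_ig(x,y)+\big(\|x-x_i\|+\beta|y-y_i|\big)^2\Big\}.
\]
\end{proposition}

\begin{proof}
If $g$ is constant, both sides vanish because $\sum_i\lambda_i=0$. Otherwise, let $f(s)\ge0$
be the infimal cost of reaching gap $s$ by displacing features and labels, so that
$\T=f(0)$. Mixing two perturbations mixes their costs and gaps linearly, so $f$ is convex.
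Pick $z,z'$ with $g(z)>g(z')$. Sending one group to $z$ and the other to $z'$ shows that $f$
is finite at $\pm(g(z)-g(z'))$. Hence $f$ has a subgradient at $0$, which means that
$f(0)=\max_\gamma\inf_s\{f(s)+\gamma s\}$. The inner infimum ranges over all perturbations
without constraint, so it separates over the observations and gives the stated sum.
\end{proof}

The same proof applies with any weight $\alpha\ge0$ on the feature distance.

\end{document}
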